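# Counting the Trade-offs between Exceptional and Representative Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representative subgroup discovery looks for sub-populations that stand out on a target variable while resembling the whole population on a control variable. We ask how many Pareto-optimal compromises between these two goals the subsets of a subgroup offer. For $n$ entities and any fixed number $K$ of control classes, we show that there are $O(n^{4/3}\log^{K-2}n)$, whatever the targets and class proportions. Random data has $\Omega(n^{4/3})$ of them, so for a binary control the answer is $\Theta(n^{4/3})$. This gives a subquadratic tight optimistic estimator for all monotone objectives at once, and it is optimal up to logarithmic factors for black-box objectives. We also show that tuning the weight of the usual product objective misses almost all high-impact compromises on typical binary data. Finally, the exponent is specific to the total variation distance: under the $\chi^2$ divergence it is at least $2K/(K+1)$.

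## I. Introduction

Subgroup discovery searches a population for describable parts in which a target variable is unusually high. Kalofolias, Boley and Vreeken [1] added a second demand: a control variable should be distributed in the subgroup roughly as in the population. They merge the two demands into a weighted product. For a balanced binary control, they maximise this product over all subsets of a candidate subgroup in $O(n\log n)$ time. That maximum, the tight optimistic estimator, is what branch-and-bound uses for pruning.

A product is only one way to settle the conflict. A grant committee may impose a hard limit on the deviation from the population. A regulator may penalise it in steps. A scientist may want to see every option before choosing. One object serves all of them: the Pareto frontier of impact against representativeness.

For the classical objectives the corresponding object is small. The $n$ sets that consist of the highest target values contain an optimum of every objective that increases with size and mean [2], [3]. With representativeness, the search in [1] is confined to a triangle of class counts, which can still hold order $n^2$ points. How many of these points are really needed?

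In this work we show that the answer is neither linear nor quadratic. The frontier has $n^{4/3}$ points, both in the worst case and for random data. This is exact up to a constant factor for two classes, and up to logarithmic factors for any fixed number of classes, although the space of class counts has order $n^K$ points. We then show how to list the frontier in the corresponding time, how little of it the weighted product reaches, and how it grows when total variation is replaced by a smooth divergence.

## II. Preliminaries

We recall the setting of [1]. Throughout, $K\ge2$ is fixed, and implied constants may depend on it.

### A. Impact and representativeness

The population $P$ has $n$ entities. Each has a real target value $y(e)$, not all equal, and one of $K$ control classes. Class $k$ makes up a proportion $p_k>0$ of $P$. Let $w(e)=y(e)-\bar y_P$ be the centred target value.

The **impact** $f_{\rm ct}(R)$ of a non-empty set $R\subseteq P$ is a fixed positive multiple of $\sum_{e\in R}w(e)$. Its **representativeness** is $f_{\rm r}(R)=1-d(R)/d_{\max}$. Here $d(R)$ is the total variation distance between the class distributions of $R$ and $P$, and $d_{\max}=1-\min_kp_k$. This is the normalisation used in the binary analysis of [1].

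The **controlled impact** is $f_{\rm ct}^{1-\gamma}f_{\rm r}^{\gamma}$, for $\gamma\in[0,1)$ and sets of non-negative impact. The **tight optimistic estimator** [4] of an objective at a subgroup $Q$ is its maximum over the non-empty subsets of $Q$.

### B. The class counting space

The **class counting space** $\mathcal I(Q)\subset\mathbb Z^K$ is the box of all class count vectors of subsets of $Q$. Let $w_k(1)\ge w_k(2)\ge\cdots$ be the centred values of class $k$ in $Q$. Among subsets with count vector $x$, the best one takes the highest values of each class [1, Proposition 1]. Its impact is proportional to
$$S(x)=\sum_k\sum_{i\le x_k}w_k(i).$$

For a vector $x$ and a set $T$ of classes, write $x(T)=\sum_{k\in T}x_k$ and
$$m(x)=\sum_kx_k,\qquad \xi_k(x)=x_k-p_km(x),\qquad E(x)=\tfrac12\sum_k|\xi_k(x)|.$$
We call $m(x)$ the **size** of $x$. The distance is $d(x)=E(x)/m(x)$, and it satisfies
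$$d(x)\ge \frac{x(T)}{m(x)}-p(T), \tag{1}$$
with equality when $\xi_k(x)\ge0$ for $k\in T$ and $\xi_k(x)\le0$ for $k\notin T$.

The function $S$ is a sum of concave functions of single coordinates. Hence, if every entry $v_k$ of an integer vector $v$ lies between $0$ and $x'_k-x_k$, then
$$S(x+v)+S(x'-v)\ge S(x)+S(x'). \tag{2}$$

## III. The Frontier of a Subgroup

**Definition 1.** A non-zero $x\in\mathcal I(Q)$ is **efficient** if no non-zero $x'\in\mathcal I(Q)$ has $S(x')\ge S(x)$ and $d(x')\le d(x)$ with one inequality strict. The **frontier** $\mathcal F(Q)$ is the set of pairs $(S(x),d(x))$ of efficient points.

By (1), the distance is determined by $T$, $x(T)$ and $m(x)$ for a suitable $T$. This gives $|\mathcal F(Q)|=O(|Q|^2)$, and we know of no better earlier bound.

### A. Bounding the size of the frontier

**Proposition 1.** *For all targets, all class proportions and every $Q\subseteq P$,*
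$$|\mathcal F(Q)|=O\big(|Q|^{4/3}\log^{K-2}n\big).$$

We first split the efficient points into cells. Within a cell, an exchange argument shows that they almost form a monotone staircase. We then count the lattice points that can lie near such a staircase.

Choose one efficient point for each frontier pair. The chosen points have distinct distances. Put $\epsilon=1/(6K)$. For each chosen $x$, round $m(x)$ down to an integer power $M$ of $1+\epsilon$. Likewise round each non-zero $|\xi_k(x)|$ down to an integer power $\sigma_k$ of $1+\epsilon$, and put $\sigma_k=0$ if $\xi_k(x)=0$. A **cell** consists of the chosen points that share $M$, all $\sigma_k$, and the signs of all $\xi_k$.

Fix a cell $X$ with $\sigma:=\max_k\sigma_k\ge1$. Let $T$ be the set of classes with $\xi_k>0$ on $X$, and define
$$r(x)=\frac{x(T)}{m(x)},\qquad D=\max_{x\in X}d(x),\qquad h(x)=\frac{E(x)}{D}.$$
We call $r(x)$ the **share** and $h(x)$ the **height** of $x$. On $X$ we have
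$$d=r-p(T),\qquad D/2\le d\le D,\qquad 0<h\le m\le2M.$$
Also $1/(2M)\le D\le K\sigma/M$.

A positive integer is **admissible** if it is the difference of the sizes of two points of $X$. Such integers let us move through the lattice without upsetting classes whose counts are almost exactly proportional. The following lemma is the key step (it is proved in Appendix A).

**Lemma 1 (Exchange).** *Let $x,x'\in X$ with $r(x')<r(x)$. If $r(x')\le b/q\le r(x)$ for an integer $b$ and an admissible $q$, then $h(x')<h(x)+q$.*

To apply the lemma we need many fractions with small admissible denominators. For $L\ge1$, let $\beta(L)\le2L$ be the largest number of distinct sizes of points of $X$ in a closed interval of length $L$. The fractions $b/q$ with admissible $q\le L$ cut the real line into intervals $[\rho_1,\rho_2)$, which we call **$L$-gaps**. If there is no such fraction, the whole line is one gap.

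**Lemma 2 (Short gaps).** *Any $J\ge1$ of the $L$-gaps together cover a part of $[0,1]$ of length at most $4\sqrt J/\beta(L)$.*

*Proof.* Write $\beta=\beta(L)$. The case $\beta=1$ is trivial. Otherwise take $\beta$ sizes in an interval of length $L$, and multiply them by a given $\rho\in[0,1]$. Two of the products are within $1/\beta$ of each other modulo 1. So some admissible $q\le L$ has $\operatorname{dist}(q\rho,\mathbb Z)\le1/\beta$.

For each $q$, this condition holds on a set of measure at most $2/\beta$. The numbers $\rho$ served by some $q\le\sqrt J$ therefore have measure at most $2\sqrt J/\beta$. Every other $\rho$ is within $1/(\beta\sqrt J)$ of one of the fractions, and hence of an endpoint of its own gap. Over $J$ gaps, these contribute at most $2\sqrt J/\beta$. ∎

Let $r_{\min}$ and $r_{\max}$ be the extreme shares in $X$. For $\rho\le r_{\max}$, define the non-decreasing **staircase**
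$$H(\rho)=\min\{h(x):x\in X,\ r(x)\ge\rho\}.$$
The **slack** of $x\in X$ is $h(x)-H(r(x))$, which lies in $[0,2M]$. Points of small slack can be counted directly (see Appendix B).

**Lemma 3 (Points near the staircase).** *Let $1\le L\le2M$, and let $U\subseteq[r_{\min},r_{\max}]$ be a union of $O(M/L)$ intervals, of total length $|U|$. Then $O(M+\beta(L)M|U|)$ points of $X$ have share in $U$ and slack at most $4L$.*

Lemmas 2 and 3 fit together because $\beta(L)$ cancels. A cell with few sizes has few fractions to exchange along, but it also has few candidate points.

*Proof of Proposition 1.* Put $L_0=M^{1/3}D^{-2/3}$, so that $1\le L_0\le2M$. Apply Lemma 3 to $U=[r_{\min},r_{\max}]$, which has length at most $D$. The number of points with slack at most $4L_0$ is
$$O(M+L_0MD)=O(M^{4/3}D^{1/3}).$$

Now let $L=2^iL_0$ with $i\ge1$, and let $x'$ have slack in $(2L,4L]$. This forces $L<M$. Let $[\rho_1,\rho_2)$ be the $L$-gap that contains $r(x')$, and suppose that it does not contain $r_{\max}$. Apply Lemma 1 to $x'$, the fraction $\rho_2$, and the point that attains $H(\rho_2)$. We get
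$$H(\rho_2)>h(x')-L>H(r(x'))+L\ge H(\rho_1)+L.$$
As $H$ is monotone with values in $[0,2M]$, at most $2M/L$ gaps have this property.

All points with slack in $(2L,4L]$ thus have their shares in at most $2M/L+1$ gaps. By Lemma 2, these gaps cover a length $O(\sqrt{M/L}/\beta(L))$. By Lemma 3, there are $O(M\sqrt{M/L})$ such points. Summing over $i$ gives $O(M\sqrt{M/L_0})$, and therefore
$$|X|=O(M^{4/3}D^{1/3})=O(M\sigma^{1/3}). \tag{3}$$

It remains to sum over the cells. A non-zero $|\xi_k|$ lies in $[1/n,n]$, so each $\sigma_k$ takes $O(\log n)$ values. Since $\sum_k\xi_k=0$, the second largest $\sigma_k$ is at least $\sigma/(2K)$. Given $M$ and $\sigma$, there are consequently $O(\log^{K-2}n)$ cells. The sums of (3) over $\sigma\le2M$ and over $M\le|Q|$ are geometric, and they give the stated bound.

Finally, the cells with $\sigma<1$ contain only points with all $|\xi_k|<2$. There are at most $4^K$ such points of each size, and so $O(|Q|)$ in total. ∎

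### B. Typical subgroups attain the bound

No special construction is needed to match the exponent. It suffices that the best subset is unrepresentative and that the targets are spread out near their mean. Let $\pi^*$ be the class count vector of the entities of $Q$ with $w>0$. It attains the largest impact $S^*=S(\pi^*)$.

**Definition 2.** For $\kappa\in(0,1)$, a subgroup $Q$ is **$\kappa$-regular** if:

- **(R1)** $|\xi_k(\pi^*)|\ge\kappa n$ for every class $k$;
- **(R2)** every interval $J\subseteq[-\kappa,\kappa]$ of length at least $n^{-2/3}$ contains between $\kappa n|J|$ and $n|J|/\kappa$ of the centred values of each class of $Q$.

**Proposition 2.** *Fix $\kappa,\eta\in(0,1)$. For large $n$, the frontier of every $\kappa$-regular subgroup contains $\Omega(n^{4/3})$ pairs with $S\ge(1-\eta)S^*$. The implied constant depends on $K$, $\kappa$ and $\eta$.*

The proof is in Appendix C. Regularity is the normal situation for continuous data. Draw the entities independently from a fixed distribution in which $y$ has finite mean $\mu$. Assume that each class $k$ has positive probability, that its target density is bounded above and below by positive constants near $\mu$, and that
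$$\Pr(\text{class }k\mid y>\mu)\ne\Pr(\text{class }k).$$
Then $Q=P$ is $\kappa$-regular, for some fixed $\kappa$, with probability tending to one.

Indeed, the law of large numbers gives $\bar y_P\to\mu$ and (R1). For (R2), cut a neighbourhood of $\mu$ into intervals of length $n^{-2/3}/4$. By the Chernoff and union bounds, every one of them holds $\Theta(n^{1/3})$ targets of each class, with probability tending to one. Any $J$ as in (R2), shifted by $\bar y_P$, contains $\Omega(|J|n^{2/3})$ of these intervals and is covered by $O(|J|n^{2/3})$ of them.

For a binary control, the frontier therefore has $\Theta(n^{4/3})$ points, in the worst case and on such random data. This includes the balanced case of [1].

For $K=2$, the proofs use only that the distance increases strictly as the class proportion moves away from $p$ on either side. Propositions 1 and 2 then also hold for the Kullback–Leibler, Hellinger and $\chi^2$ divergences, and for the disparate impact ratio.

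### C. An estimator for all monotone objectives

Call an objective $\Phi(S,d)$ **monotone** if it is non-decreasing in $S$ and non-increasing in $d$. Every such objective attains its maximum on the frontier. Algorithm 1 lists the frontier by the standard $\varepsilon$-constraint method [5], and Proposition 1 bounds its number of rounds.

> **Algorithm 1: Listing the frontier**
>
> 1. Sort each class of $Q$ and store its prefix sums. Set $\delta\leftarrow1$.
> 2. While some non-zero $x\in\mathcal I(Q)$ has $d(x)\le\delta$:
>    - compute $s\leftarrow\max\{S(x):x\ne0,\ d(x)\le\delta\}$;
>    - report a non-zero $x$ of least distance among those with $S(x)\ge s$;
>    - set $\delta\leftarrow d(x)-n^{-4}$.

We use the oracle version of Lenstra's theorem [6], [7, Section 6.7]. Let a polytope in $[0,n]^K$, with $K$ fixed, be defined by integer inequalities of at most $\varphi$ bits each, and be given by a separation oracle. Then one can find an integer point in it, or certify that there is none, with $\operatorname{poly}(\varphi+\log n)$ bit operations and oracle calls.

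**Proposition 3.** *(i) Suppose that the targets are $\ell$-bit integers and that $\bar y_P$ and $p$ are given. Algorithm 1 lists $\mathcal F(Q)$ in time $|Q|^{4/3}\operatorname{poly}(\ell+\log n)$. The tight optimistic estimator of any monotone objective then takes $|\mathcal F(Q)|$ evaluations of that objective.*

*(ii) Every deterministic algorithm that computes this estimator for a black-box monotone objective needs $|\mathcal F(Q)|$ evaluations in the worst case. On regular subgroups this is $\Omega(n^{4/3})$.*

*Proof.* (i) Distances are fractions with denominator at most $n^2$, so distinct ones differ by at least $n^{-4}$. The algorithm thus reports each frontier pair once, in order of decreasing distance.

Since $nS$ is integer-valued, each round reduces by binary search to $O(\ell+\log n)$ integer feasibility tests. These concern the part of the box $\operatorname{conv}\mathcal I(Q)$ on which
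$$m(x)\ge1,\qquad S(x)\ge s,\qquad E(x)\le\delta\,m(x),$$
with $S$ interpolated linearly in each coordinate. This set is a polytope whose inequalities have $O(\ell+\log n)$ bits. The affine piece of $S$ at a given point is found by $K$ look-ups in the prefix sums, and that of $E$ from the signs of the $\xi_k$. This provides the separation oracle. The time bound follows from Proposition 1.

(ii) Let $\Phi_0$ be $0$ on all pairs that are equal to or dominated by a frontier pair, and $1$ elsewhere. It is monotone, and its estimator is $0$. Raising its value to $1$ at a single frontier pair preserves monotonicity and changes the estimator to $1$. On input $\Phi_0$, a correct algorithm must therefore query every frontier pair. ∎

### D. What the weight can reach

One might hope to trace the frontier by varying $\gamma$ in the controlled impact. Even using all real values of $\gamma$ does not come close (see Appendix D).

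**Proposition 4.** *Fix $\kappa$, let $K=2$ and $|w|\le1$, and let $Q$ be $\kappa$-regular. Of the $\Theta(n^{4/3})$ frontier pairs with $S\ge(1-\kappa^3/16)S^*$, only $O(n)$ maximise the controlled impact for some $\gamma\in[0,1)$.*

### E. The role of total variation

Total variation was chosen in [1] for being interpretable and easy to compute. It also keeps the exponent independent of $K$, which a smooth divergence does not (see Appendix E).

**Proposition 5.** *Replace $d$ by the divergence $\chi^2(x)=\sum_k(x_k/m(x)-p_k)^2/p_k$. There are arbitrarily large populations with $K$ balanced classes that contain a subgroup whose frontier has $\Omega(n^{2K/(K+1)})$ points.*

With three classes, for instance, the exponent rises from $4/3$ to at least $3/2$.

## IV. Related Work

The closest work is [1], from which we take the two criteria and the class counting space. It optimises one product objective at a time, in $O(n\log n)$ time for two balanced classes and $O(n^K)$ time in general. For that single objective its binary algorithm is faster than ours. Estimators for whole families of objectives were developed by Lemmerich et al. [2] and Boley et al. [3], and their approach motivated our question. Skyline pattern mining [8], [9] computes Pareto sets of patterns or pattern sets, rather than of all subsets of one candidate.

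In fair classification, optimal decisions are known to use group-specific thresholds [10], [11]. Wilms and Heitz [12] recently extended this to whole utility–fairness frontiers, which they approximate by evaluating a grid of thresholds. The class counting space is the finite-sample form of such a grid. For two groups, our results say how many of its points survive when fairness is measured by the ratio of selection rates.

De Loera, Hemmecke and Köppe [13] count and enumerate the Pareto optima of linear integer programs in fixed dimension. Their results are algorithmic and concern linear objectives. Inequality (2) is a standard tool of separable integer optimisation [14]. Our admissible denominators are an instance of Bohr sets [15], and Lemma 2 builds on Dirichlet's pigeonhole argument.

Our lower bounds find lattice points in thin caps of convex sets, in the spirit of Bárány and Larman [16]. The same exponents occur in convex hull peeling. The planar grid has $\Theta(n^{4/3})$ layers [17], and the $K$-dimensional grid has $\Theta(n^{2K/(K+1)})$, with the lower bound due to Ambrus et al. [18] and the upper bound to Yan [19]. We know of no reduction between the two problems. In particular, the exponent in Proposition 1 does not grow with the dimension.

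## V. Discussion

The bounds match up to a constant for $K=2$. For $K\ge3$ a factor $\log^{K-2}n$ remains. It comes from treating the cells separately, and we expect that it can be removed. For the $\chi^2$ divergence with $K\ge3$ we prove only a lower bound.

As in [1], the frontier ranges over all subsets of a subgroup, whether or not a selector describes them. This is what a tight optimistic estimator requires, but it does not bound the frontier of the describable subgroups.

Our results are theoretical, and we report no experiments. The constants grow exponentially with $K$, and Algorithm 1 relies on integer programming in fixed dimension. A simple combinatorial algorithm with the same running time would be useful in practice.

## VI. Conclusion

We determined how many optimal compromises between impact and representativeness a subgroup offers. The exponent is $4/3$ for every fixed number of control classes, and ordinary random data attains it. The same exponent governs the cost of tight optimistic estimation for arbitrary monotone objectives. On regular binary data, the weighted product reaches only a vanishing fraction of the high-impact compromises.

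## Appendix

### A. Proof of Lemma 1: exchange within a cell

Suppose that $h(x')\ge h(x)+q$. We construct a vector $v$ of size $q$ and share $b/q$ whose transfer from $x'$ to $x$ contradicts efficiency.

Put $z=x'-x$ and
$$\Delta=E(x')-E(x)=\sum_{k\in T}\xi_k(z)\ge qD.$$
Since $0<d(x')<d(x)$, we have $\Delta=d(x')m(x')-d(x)m(x)<d(x')m(z)$. Hence $m(z)>q$, and $t=q/m(z)$ lies in $(0,1)$. With $\theta=b-p(T)q$, we obtain
$$t\Delta<q\,d(x')\le\theta\le q\,d(x)\le\Delta. \tag{4}$$
Because $x$ and $x'$ share a cell, we also have $|\xi_k(z)|\le\epsilon\sigma_k$ and $q\le\epsilon\,m(x)$.

*A real solution.* We choose $\bar v\in\mathbb R^K$ with
$$\bar v_k\in\begin{cases}\big[\,tz_k,\ tz_k+(1-t)\max\{\xi_k(z),0\}\,\big],&k\in T,\\[2pt] \big[\,\min\{tz_k,\ qx_k/m(x)\},\ tz_k\,\big],&k\notin T.\end{cases}$$
Note that $tz_k-p_kq=t\xi_k(z)$. As the coordinates in $T$ vary over their intervals, $\sum_{k\in T}(\bar v_k-p_kq)$ takes every value in $[t\Delta,\Delta]$. As the others vary, $\sum_{k\notin T}(\bar v_k-p_kq)$ takes every value in $[-q\,d(x),-t\Delta]$. By (4), we can make these sums $\theta$ and $-\theta$. Then $\bar v(T)=b$ and $m(\bar v)=q$.

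Each $\bar v_k$ lies between $0$ and $z_k$. For $k\in T$ this follows from $\xi_k(z)\le z_k$, and for $k\notin T$ from $x_k\ge0$.

Moreover, $\bar v_k-p_kq$ lies between $t\xi_k(z)$ and either $\xi_k(z)$ or $q\xi_k(x)/m(x)$. Therefore
$$|\bar v_k-p_kq|\le2\epsilon\sigma_k\qquad\text{for all }k. \tag{5}$$

*Rounding.* As $q$ is admissible, there is a difference $u$ of two points of $X$ with $m(u)=q$. It satisfies $|u_k-p_kq|\le\epsilon\sigma_k$.

For each class with $\sigma_k<2$, put $v_k=u_k$. By (5), this moves the coordinate by less than $6\epsilon=1/K$. The totals over $T$ and over its complement, which were the integers $b$ and $q-b$, each move by less than one. We can therefore round every remaining coordinate up or down so that both totals are restored.

Every $v_k$ is the floor or the ceiling of $\bar v_k$, so it still lies between $0$ and $z_k$. We also have $|\xi_k(v)|\le\sigma_k$. This is immediate if $\sigma_k<2$, and otherwise it follows from $2\epsilon\sigma_k+1\le\sigma_k$.

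*The contradiction.* The points $x+v$ and $x'-v$ lie in $\mathcal I(Q)$ and have positive size. Since $|\xi_k(v)|\le\sigma_k$, both have $\xi_k\ge0$ on $T$ and $\xi_k\le0$ off $T$. So (1) holds with equality for both.

From $r(x')\le b/q\le r(x)$ we now get $d(x+v)\le d(x)$ and $d(x'-v)\le d(x')$. At least one of these is strict, because $r(x')<r(x)$. Efficiency gives $S(x+v)\le S(x)$ and $S(x'-v)\le S(x')$, again with at least one strict. This contradicts (2). ∎

### B. Proof of Lemma 3: points near the staircase

Write $\beta=\beta(L)$. Cut $U$ further so that $\lfloor H/L\rfloor$ is constant on each interval. As $H$ is monotone with values in $[0,2M]$, there are still $O(M/L)$ intervals.

Consider one of them, of length $g$. The points to be counted have heights in an interval of length $5L$ and distances in an interval of length $g$. Recall that $m=Dh/d$, with $d\ge D/2$ and $h\le2M$. Their sizes thus lie in an interval of length $10L+8Mg/D$, so the number of sizes is
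$$O\big(\beta\,(1+Mg/(DL))\big).$$

Points of $X$ with the same size have distinct integer values of $x(T)$. Since $x(T)=rm=Dh+p(T)m$, at most $1+\min\{2Mg,\,5DL\}$ of our points have any given size.

Multiplying these bounds and using $\beta\le2L$ gives
$$O\Big(\beta(1+Mg)+\frac{\beta Mg}{DL}(1+DL)\Big)=O\Big(\beta+\beta Mg+\frac{Mg}{D}\Big).$$
Sum over the $O(M/L)$ intervals. As $\beta\le2L$ and $|U|\le D$, the total is $O(M+\beta M|U|)$. ∎

### C. Proof of Proposition 2: regular subgroups

We show that a continuous relaxation grows at rate $\Omega(n)$ in the permitted share, and that for many shares it is attained by a lattice point up to $O(n^{-1/3})$.

Let $T$ be the set of classes with $\xi_k(\pi^*)>0$. Let $B(b)$ be the sum of the $b$ highest centred values in the classes of $T$, and let $A(a)$ be the corresponding sum outside $T$. Interpolate both linearly. Put $b^*=\pi^*(T)$, $a^*=m(\pi^*)-b^*$ and $r^*=b^*/(a^*+b^*)$. Regularity gives
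$$a^*,b^*\ge\kappa^2n,\qquad p(T)+\kappa\le r^*\le1-\kappa^2,\qquad S^*\ge\kappa^3n/4.$$

*The relaxation.* Let $\delta>0$ be a small constant. For $\rho\in R=[r^*-2\delta,\,r^*-\delta]$, define
$$\Sigma(\rho)=\max\{A(a)+B(b):b\le\rho(a+b)\},$$
where $a$ and $b$ are real. By linear programming duality there is a multiplier $\lambda\ge0$ such that an optimum $(a,b)$ maximises
$$\Lambda(a,b)=A(a)+B(b)-\lambda\big(b-\rho(a+b)\big),$$
and the constraint is tight if $\lambda>0$. The optimum thus takes all values above the threshold $\lambda(1-\rho)$ in $T$, all values above the threshold $-\lambda\rho$ outside $T$, and no values below these thresholds.

The constraint can be written as
$$(1-\rho)(b^*-b)+\rho(a-a^*)\ge(r^*-\rho)(a^*+b^*).$$
The right side is $\Theta(\delta n)$. By (R2), the left side is $\Theta(\lambda n)\pm O(n^{1/3})$ for $\lambda\le\kappa$, and $\Omega(n)$ for $\lambda>\kappa$. These constants do not depend on $\delta$. For small $\delta$ and large $n$, it follows that
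$$\lambda=\Theta(\delta),\qquad |a-a^*|+|b-b^*|=O(\delta n),\qquad \Sigma(\rho)\ge S^*-O(\delta n). \tag{6}$$

Fix $\delta$ so small that $\lambda\le\kappa/2$, that $\Sigma(\rho)\ge(1-\eta/2)S^*$, and that every point within the distance $O(\delta n)$ of $\pi^*$ allowed by (6) has the same signs of $\xi_k$ as $\pi^*$. The last requirement can be met by (R1). From now on, constants may depend on $\delta$.

Let $\rho'<\rho$ lie in $R$, and let $(a',b')$ be optimal for $\rho'$. Then $\Lambda(a',b')\le\Lambda(a,b)=\Sigma(\rho)$, which gives
$$\Sigma(\rho)-\Sigma(\rho')\ge\lambda(\rho-\rho')(a'+b')=\Omega\big(n(\rho-\rho')\big). \tag{7}$$

*Good shares.* Put $L=\lceil n^{1/3}\rceil$. Call $\rho\in R$ **good** if $\operatorname{dist}(q\rho,\mathbb Z)>1/L$ for all integers $1\le q\le L/4$. Each $q$ excludes at most $q\delta+2$ intervals of length $2/(qL)$. The excluded measure is thus at most $\delta/2+o(1)$, and the good shares have measure at least $\delta/3$.

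Let $\rho$ be good. Dirichlet's theorem gives a reduced fraction $j/q$ with $q\le L$ and $|q\rho-j|\le1/L$. Goodness forces $q>L/4$. As $\hat m$ runs through $q$ consecutive integers, the numbers $\rho\hat m$ are, modulo 1, within $1/L$ of $q$ equally spaced points. So there is an integer $\hat m=a+b+O(L)$ for which $\rho\hat m$ has fractional part at most $1/q+2/L\le6/L$.

*Rounding.* Put $\hat b=\lfloor\rho\hat m\rfloor$ and $\hat a=\hat m-\hat b$. Both are within $O(L)$ of $b$ and $a$. By (R2), they are valid positions in the two sorted lists, and every value between the old and new positions is within $O(L/n)$ of its threshold. Hence $\Lambda(\hat a,\hat b)\ge\Sigma(\rho)-O(L^2/n)$, and so
$$A(\hat a)+B(\hat b)\ge\Sigma(\rho)-O(L^2/n)-6\lambda/L=\Sigma(\rho)-O(n^{-1/3}).$$
The corresponding count vector has the signs of $\pi^*$. By (1), its distance is at most $\rho-p(T)$.

Conversely, by (1) every point with distance at most $\rho-p(T)$ is feasible for the relaxation. Thus, for good $\rho$, the value $V(\rho)=\max\{S(x):d(x)\le\rho-p(T)\}$ satisfies
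$$\Sigma(\rho)-O(n^{-1/3})\le V(\rho)\le\Sigma(\rho).$$

We can pick $\Omega(n^{4/3})$ good shares that are at least $Cn^{-4/3}$ apart. For a large constant $C$, inequality (7) makes their values $V(\rho)$ distinct. Each of these values is the impact of a frontier pair and is at least $(1-\eta)S^*$. ∎

### D. Proof of Proposition 4: optima of the product

Propositions 1 and 2 give the count $\Theta(n^{4/3})$. The weight $\gamma=0$ contributes one pair, so assume $\gamma>0$.

By (R2), the positive values of each class sum to at least $\kappa^3n/4$. Also $S^*\le n$ and $|w|\le1$. Hence every point $x=(a,b)$ with $S(x)\ge(1-\kappa^3/16)S^*$ has $a$, $b$ and $S(x)$ all at least $\kappa^3n/8$.

Discard the $O(n)$ points that lie on the boundary of $\mathcal I(Q)$ or have $|\xi_2|\le1$. By symmetry, it suffices to count the remaining points with $\xi_2>1$. At such a point and its four neighbours, with $m=a+b$,
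$$f_{\rm r}=1-\frac{b/m-p_2}{d_{\max}}\ge\frac am=\Omega(1).$$

Up to factors $1+O(1/n)$, a unit step has the following effects:

- a step in $a$ changes $\log f_{\rm r}$ by $\pm b/(d_{\max}f_{\rm r}m^2)$;
- a step in $b$ changes $\log f_{\rm r}$ by $\mp a/(d_{\max}f_{\rm r}m^2)$;
- adding or removing a value $w$ changes $\log S$ by $\pm w/S$.

Suppose that $x$ is optimal for $\gamma$, and put $\mu=\gamma S/((1-\gamma)d_{\max}f_{\rm r}m^2)>0$. Comparing $x$ with its four neighbours gives, for a uniform $\vartheta=1+O(1/n)$,
$$-w_1(a+1)\ge\mu b/\vartheta,\qquad -w_1(a)\le\vartheta\mu b,\qquad w_2(b+1)\le\vartheta\mu a,\qquad w_2(b)\ge\mu a/\vartheta.$$

Let $(a',b')$ be another such optimum, for any weight, with parameter $\mu'$ and $b'>b$. If $a'>a$, the ordering of the values gives $\mu b\le\vartheta^2\mu'b'$ and $\mu'a'\le\vartheta^2\mu a$. Multiplying these yields
$$\log(a'/b')\le\log(a/b)+O(1/n). \tag{8}$$
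If $a'\le a$, then (8) is trivial.

For each $b$, take the smallest interval that contains the values $\log(a/b)$ of the optima in that row. All these intervals lie in a range of length $O(1)$. By (8), the upper end of each exceeds the lower end of the preceding one by at most $O(1/n)$. Their lengths therefore sum to $O(1)$. A row whose interval has length $g$ holds at most $1+ng$ optima, so there are $O(n)$ in total. ∎

### E. Proof of Proposition 5: the $\chi^2$ divergence

Let $\omega$ be a unit vector orthogonal to $\mathbf 1=(1,\dots,1)$, to be chosen below, and put $z=N(\mathbf 1/2+\omega/4)$. Give $Q$ exactly $N$ entities in each class, with values $w_k(i)=(z_k+\frac12-i)/N$. Let $P$ consist of $Q$ and a copy of $Q$ with negated values. Then $P$ is balanced, its mean is zero, $n=2KN$, and
$$S(x)=\frac{\|z\|^2-\|x-z\|^2}{2N},\qquad \chi^2(x)=\tan^2\angle(x,\mathbf 1).$$

*The relaxation.* The angle $\phi^*=\angle(z,\mathbf 1)$ depends only on $K$. For $\phi\in[\phi^*/3,2\phi^*/3]$, consider the convex cone of vectors at angle at most $\phi$ from $\mathbf 1$. On this cone, $S$ is maximised by the projection $z_\phi$ of $z$, with value
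$$\Sigma(\phi)=\frac{\|z\|^2\cos^2(\phi^*-\phi)}{2N}.$$
The derivative of $\Sigma$ is $\Omega(N)$.

Projection does not increase the distance to $N\mathbf 1/2$, so $z_\phi\in[N/4,3N/4]^K$. Near $z_\phi$ the boundary of the cone has curvature $O(1/N)$. Its outer normal at $z_\phi$ is
$$\nu=\omega\cos\phi-\mathbf 1\sin\phi/\sqrt K.$$

*Good angles.* Put $L=cN^{1/(K+1)}$ for a small constant $c$, and $\tau=L^2/N$. Call $\phi$ **good** if the symmetric convex body
$$Z=\{u:\|u\|\le L,\ |\langle u,\nu\rangle|\le\tau\}$$
contains no non-zero integer point.

Choose $\omega$ and $\phi$ uniformly at random. Then $\nu$ has a bounded density on the unit sphere. The probability that $\phi$ is not good is at most
$$\sum_{u\in\mathbb Z^K,\ 0<\|u\|\le L}O(\tau/\|u\|)=O(\tau L^{K-1})=O(c^{K+1}).$$
Fix $c$ so that this is at most $1/2$. We can then fix an $\omega$ for which at least half of the angles are good.

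*Rounding.* Let $\phi$ be good. Minkowski's second theorem [20] says that the product of the successive minima of $Z$ is at most $2^K/\operatorname{vol}(Z)$. Here all minima are at least $1$ and $\operatorname{vol}(Z)=\Omega(1)$, so all of them are $O(1)$. Consequently, for some constant $C$, every translate of $CZ$ contains an integer point.

Take such a point $x=z_\phi+u$ in the translate centred at $z_\phi-C'\tau\nu$. For large $N$,
$$\|u\|\le2CL,\qquad -(C'+C)\tau\le\langle u,\nu\rangle\le-(C'-C)\tau.$$
Since $\|u\|^2/N\le4C^2\tau$, the curvature bound places $x$ inside the cone once the constant $C'$ is large enough. The point $x$ also lies in $\mathcal I(Q)$. As $z-z_\phi$ is a multiple of $\nu$ of length $O(N)$, we get
$$S(x)\ge\Sigma(\phi)-O(\tau+L^2/N)=\Sigma(\phi)-O(\tau).$$

Good angles that are a large constant times $\tau/N$ apart therefore give distinct constrained maxima of $S$, and hence distinct frontier pairs. There are $\Omega(N/\tau)=\Omega(n^{2K/(K+1)})$ such angles. ∎
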